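# The central limit theorem and the law of the iterated logarithm for negatively superadditive dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove Donsker's invariance principle for every strictly stationary sequence of negatively superadditive dependent (NSD) random variables with mean zero and finite variance $v$. The limit is a Brownian motion with a possibly random variance, which equals the long-run variance $\sigma^2$ when the sequence is ergodic. For ergodic errors with $\sigma>0$, we obtain the asymptotic normality of fixed design regression estimators with slowly varying weights. For ergodic sequences with $\sigma>0$, we also show that the constant in the law of the iterated logarithm lies between $c\sigma/\sqrt{\log(ev/\sigma^2)}$ and $\sigma$. The upper bound is attained, and the lower bound is attained up to an absolute factor. Thus the Hartman–Wintner law, which holds under negative association, can fail under NSD. Finally, the central limit theorem can fail for stationary ergodic negatively orthant dependent sequences.

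**Keywords** Negatively superadditive dependent random variables · Invariance principle · Law of the iterated logarithm · Nonparametric regression

## 1 Introduction

Consider random variables $\{X_n,n\ge1\}$ with partial sums $S_n=X_1+\dots+X_n$. We study the fluctuations of $S_n$ when the sequence is negatively dependent in the following sense.

**Definition 1.1** (Kemperman 1977) A function $\phi$ on $\mathbb R^n$ is superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$, the maximum and minimum being taken coordinatewise.

**Definition 1.2** (Hu 2000) Let $X_1^*,\dots,X_n^*$ be independent, with $X_i^*$ distributed as $X_i$. The vector $(X_1,\dots,X_n)$ is negatively superadditive dependent (NSD) if
$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$
for every superadditive $\phi$ for which both sides exist. A sequence is NSD if all its finite sections are.

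Negatively associated (NA) variables (Joag-Dev and Proschan 1983) are NSD, by Christofides and Vaggelatou (2004). NSD variables are negatively orthant dependent (NOD), which means that (1.1) holds for indicators of upper and of lower orthants.

The limit theory of NSD variables has mostly been built on the Rosenthal-type inequality. Wang et al. (2014) obtained complete convergence. Shen, Zhang and Volodin (2015) proved the complete consistency of weighted regression estimators and Feller's weak law. Chen et al. (2016) and Naderi et al. (2020) gave further laws of large numbers.

Much more is known for stationary NA sequences with finite variance. Newman (1984) proved the central limit theorem (CLT), Shao (2000) gave the invariance principle, and Shao and Su (1999) proved the law of the iterated logarithm (LIL). Their arguments use the negative dependence of sums over disjoint blocks, and NSD does not pass to such sums. Limit distributions have been stated for particular statistics with NSD errors, for instance by Yu et al. (2017). However, moment conditions and covariance decay alone do not imply a CLT under NSD (Example 6.1), and we know of no earlier proof of Newman's theorem for this class. The recent invariance principle for demimartingales (arXiv:2612.19900) covers a stationary NSD sequence only if its terms are uncorrelated.

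For a strictly stationary NSD sequence with mean zero and finite variance, put
$$v=EX_1^2,\quad \rho_k=EX_1X_{1+k},\quad \sigma^2=v+2\sum_{k\ge1}\rho_k,\quad \Lambda=\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2n\log\log n}}.$$
We show that, if the sequence is ergodic, the invariance principle holds with variance $\sigma^2$ and with no further condition. If also $\sigma>0$, then
$$\frac{c\,\sigma}{\sqrt{\log(ev/\sigma^2)}}\le\Lambda\le\sigma$$
for an absolute constant $c>0$. The logarithm cannot be removed. So the CLT extends from NA to NSD, while the identity $\Lambda=\sigma$ does not.

Section 2 contains the lemmas, including a substitute for Newman's inequality. The CLT is proved in Sect. 3 and applied to regression in Sect. 4. Section 5 treats the LIL. Section 6 shows that, for a normal limit, ergodicity cannot be omitted and NSD cannot be weakened to NOD.

Below, "stationary" means strictly stationary. Stationary sequences are extended to $\mathbb Z$, and $\mathcal I$ is their invariant $\sigma$-field. The letter $C$ stands for constants that do not depend on $n$. We write $\gamma_\beta$ for the $N(0,\beta)$ density and $\mathbf 1$ for indicators.

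## 2 Preliminaries

A $C^2$ function is superadditive if $\partial_i\partial_j\phi\ge0$ for $i\ne j$. For bounded variables it is enough to check this on a cube containing their range. The first two lemmas are known; see Hu (2000), Wang et al. (2014) and Shen et al. (2015).

**Lemma 2.1** *If $\mathbf X$ is NSD, then so are its subvectors, $-\mathbf X$, and $(f_i(X_i))_i$ for nondecreasing $f_i$. Square integrable NSD variables have nonpositive covariances.*

**Lemma 2.2** (Rosenthal-type inequality) *For NSD variables with mean zero and $p\ge2$,*
$$E\max_{k\le n}|S_k|^p\le C_p\Big[\sum_{i\le n}E|X_i|^p+\Big(\sum_{i\le n}EX_i^2\Big)^{p/2}\Big].$$

Let $\xi_i=a_iX_i$, where the $a_i$ are real and the $X_i$ are NSD with mean zero. Expanding $E(\sum|a_i|X_i)^2\ge0$ gives
$$\sum_{i<j}|E\xi_i\xi_j|\le\frac12\sum_iE\xi_i^2,\qquad E\Big(\sum_i\xi_i\Big)^2\le2\sum_iE\xi_i^2.\tag{2.1}$$

For $\xi$ with mean zero, let $\xi^{[\tau]}$ be $\max(-\tau,\min(\xi,\tau))$ minus its mean. Both $\xi^{[\tau]}$ and $\xi-\xi^{[\tau]}$ are nondecreasing functions of $\xi$, and
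$$E(\xi-\xi^{[\tau]})^2\le E\xi^2\mathbf 1_{|\xi|>\tau},\qquad E|\xi-\xi^{[\tau]}|\le2E|\xi|\mathbf 1_{|\xi|>\tau}.$$

**Lemma 2.3** *Let $B_1,\dots,B_N$ be sums of NSD variables over disjoint index sets, and let $B_b^*$ be the corresponding sums of the $X_i^*$. If $h\ge0$ is nondecreasing and convex, then*
$$E\max_{0\le k\le N}\prod_{b\le k}h(B_b)\le E\max_{0\le k\le N}\prod_{b\le k}h(B_b^*).$$

*Proof* Nonnegative nondecreasing superadditive functions are closed under products and under composition with nonnegative nondecreasing convex functions. The maximum equals $1\vee\big(h(B_1)\,[1\vee(h(B_2)\cdots)]\big)$, so (1.1) applies. □

The next lemma is our main tool. Newman (1980) compared the characteristic function of a sum with the product of the characteristic functions of its blocks. We use instead the product from McLeish's (1974) proof of the martingale CLT. It is affine in each block, so the dependence inside blocks contributes no error.

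**Lemma 2.4** *Let $X_1,\dots,X_n$ be NSD with mean zero, and let $z_i$ be complex numbers with $|z_iX_i|\le1/34$. Partition the indices into blocks $I$, and put*
$$T=\prod_I\Big(1+\sum_{i\in I}z_iX_i\Big),\quad s^2=\sum_i|z_i|^2EX_i^2,\quad \delta={\sum}'|z_iz_j|\,|EX_iX_j|,$$
*where $\sum'$ runs over the pairs $i<j$ lying in different blocks. Then*
$$E|T|^2\le e^{1200s^2},\qquad |ET-1|\le2\sqrt\delta\,e^{600s^2}.$$

*Proof* For complex $w$ with $|w|=r$, the power series of $(1+w)e^{-w}$ gives
$$|(1+w)e^{-w}|\le2+(r-1)e^r\le\cosh2r\le\cosh(2\operatorname{Re}w)\cosh(2\operatorname{Im}w).$$
The second inequality follows by differentiating in $r$, and the third by comparing power series.

Regard $T$ as a function of $x\in\mathbb R^n$. Put $w_I=\sum_{i\in I}z_ix_i$ and
$$G(x)=\prod_Ie^{\operatorname{Re}w_I}\cosh(2\operatorname{Re}w_I)\cosh(2\operatorname{Im}w_I).$$
Each factor is at least $\max(|1+w_I|,1/2)$. Hence $|T|\le G$, and $|\partial_i\partial_jT|\le4|z_iz_j|G$ if $i,j$ lie in different blocks. If they lie in the same block, $\partial_i\partial_jT=0$.

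The function $G$ is an average of finitely many functions $e^{\langle u,x\rangle}$ with $|u_i|\le4|z_i|$. With $|z|=(|z_i|)_i$, it follows that
$$G^2\le\operatorname*{ave}_ue^{2\langle u,x\rangle}\le\Psi:=\frac12\operatorname*{ave}_u\Big(e^{\langle4u+18|z|,x\rangle}+e^{-18\langle|z|,x\rangle}\Big).$$
In each exponent all coefficients have the same sign, and the $i$th has modulus between $2|z_i|$ and $34|z_i|$. Therefore $\partial_i\partial_j\Psi\ge4|z_iz_j|G^2$. By (1.1) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,
$$E|T|^2\le E\Psi(\mathbf X)\le E\Psi(\mathbf X^*)\le e^{1200s^2}.$$

Let $\kappa>0$ and $|\omega|=1$. Since $2\kappa G^2+2/\kappa\ge4G$, the function
$$\operatorname{Re}(\omega T)+\frac\kappa2\Psi+\frac2\kappa{\sum}'|z_iz_j|x_ix_j$$
is superadditive. As $ET(\mathbf X^*)=1$, (1.1) yields
$$\operatorname{Re}\omega(ET-1)\le\frac\kappa2e^{1200s^2}+\frac{2\delta}\kappa.$$
Optimize over $\omega$ and $\kappa$. □

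**Lemma 2.5** *Let $\{X_n\}$ be stationary and NSD with mean zero and variance $v<\infty$. Put $R_k=E(X_0X_k\mid\mathcal I)$. Then $\sum_{k\ge1}|\rho_k|\le v/2$, $R_0=v$, and $R_k\le0$ for $k\ge1$. The series*
$$V=v+2\sum_{k\ge1}R_k$$
*converges absolutely in $L^1$, with $0\le V\le v$ and $EV=\sigma^2=\lim ES_n^2/n$.*

*Proof* The first claim follows from (2.1). For bounded nondecreasing $f$, the averages of $f(X_i)$ have variance $O(1/n)$. So $X_0$ is independent of $\mathcal I$, and $R_0=v$.

To prove $R_k\le0$, we may truncate and assume that $X_0$ is bounded. Let $r(x)=n^{-1}\sum_{i\le n}x_ix_{i+k}$ and $\psi(y)=(y^+)^3$. On a fixed cube, $\partial_i\partial_j\psi(r)\ge-Cn^{-2}$. Apply (1.1) to $\psi(r)+Cn^{-2}\sum_{i<j}x_ix_j$ and use (2.1). This gives
$$E\psi(r(\mathbf X))\le E\psi(r(\mathbf X^*))+O(1/n)\to0.$$
By the ergodic theorem, $E\psi(R_k)=0$.

Thus $E|R_k|=|\rho_k|$, and $V=\lim E(S_n^2\mid\mathcal I)/n\ge0$. □

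The last lemma is needed only for Theorem 5.2. Wu and Verdú (2010) used Gauss quadrature to approximate a normal law by finite normal mixtures. We need a one-sided pointwise form of such an approximation.

**Lemma 2.6** *For $0<\beta\le1/4$ and an integer $m\ge1$, there is a symmetric probability measure $\mu$ on $[-2\sqrt{m\beta},2\sqrt{m\beta}]$, with variance at most $\beta$, such that*
$$\mu*\gamma_{1-\beta}\le\big(1+(e^{10}\beta)^m\big)\gamma_1.$$

*Proof* Let $\mu$ be the $m$-point Gauss rule for $\gamma_\beta$. We use two classical facts (Szegő 1975). The zeros of the $n$th Hermite polynomial for the weight $\gamma_1$ lie in $[-2\sqrt n,2\sqrt n]$. Also, $\int F\,d\mu\le\int F\gamma_\beta$ whenever $F^{(2m)}\ge0$.

Fix $y$ and let $f(x)=\gamma_{1-\beta}(y-x)$. The first fact gives $f^{(2m)}(x)\ge0$ when $|y-x|\ge\sqrt{8m}$. For the other $x$ we have $y^2/2\le x^2+8m$. Fourier inversion gives $|\gamma_1^{(2m)}|\le(2m-1)!!/\sqrt{2\pi}$. Hence, for all $x$,
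$$f^{(2m)}(x)\ge-A\gamma_1(y)e^{x^2},\qquad A=(4/3)^{m+1/2}(2m-1)!!\,e^{8m}.$$
Let $h^{(2m)}=e^{x^2}$, with $h^{(j)}(0)=0$ for $j<2m$. Then $0\le h(x)\le x^{2m}e^{x^2}/(2m)!$. The second fact, applied to $f+A\gamma_1(y)h$, gives
$$\int f\,d\mu\le\gamma_1(y)\Big(1+A\,\frac{(2m-1)!!\,\beta^m\,2^{m+1/2}}{(2m)!}\Big).$$
Since $((2m-1)!!)^2\le(2m)!$, the lemma follows. □

## 3 The central limit theorem for NSD random variables

In this section we treat triangular arrays first and stationary sequences afterwards.

For each $n$, let $X_{n1},\dots,X_{nk_n}$ be NSD with mean zero. Let $\xi_{ni}=a_{ni}X_{ni}$, with real weights of arbitrary signs, and let $\xi_{ni}=0$ for $i>k_n$. Put
$$U_n=\sum_i\xi_{ni},\qquad Q_n(q)=\sum_{i,j}q^{|i-j|}\xi_{ni}\xi_{nj}\quad(0<q<1).$$
We use the following conditions, the second of which is of the type introduced by Cox and Grimmett (1984):

- (a) $\sup_n\sum_iE\xi_{ni}^2<\infty$, and $\sum_iE\xi_{ni}^2\mathbf 1_{|\xi_{ni}|>\varepsilon}\to0$ for all $\varepsilon>0$;
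- (b) $\lim_{m\to\infty}\limsup_n\sum_{j-i>m}|E\xi_{ni}\xi_{nj}|=0$;
- (c) $\sum_i(\xi_{ni}\xi_{n,i+k}-E\xi_{ni}\xi_{n,i+k})\to0$ in probability for each $k\ge0$.

**Theorem 3.1** *Assume (a) and (b).*

*(i) Let $V_n$ be uniformly bounded random variables such that*
$$\lim_{q\uparrow1}\limsup_nP(|Q_n(q)-V_n|>\varepsilon)=0\quad\text{for all }\varepsilon>0.\tag{3.1}$$
*Then $E\exp(\mathrm itU_n+t^2V_n/2)\to1$ for every real $t$.*

*(ii) If (c) holds and $\liminf\operatorname{Var}U_n>0$, then $U_n/\sqrt{\operatorname{Var}U_n}\xrightarrow{d}N(0,1)$.*

*Proof* Put $\delta_n(q)=\sum_{i<j}(1-q^{j-i})|E\xi_{ni}\xi_{nj}|$. By (2.1) and (b),
$$\lim_{q\uparrow1}\limsup_n\delta_n(q)=0.\tag{3.2}$$

(i) Choose $\tau_n\to0$ with $\sum_iE\xi_{ni}^2\mathbf 1_{|\xi_{ni}|>\tau_n}\to0$, and replace $\xi_{ni}$ by $\xi_{ni}^{[\tau_n]}$. By (2.1), this changes $U_n$ by $o(1)$ in $L^2$. It changes $Q_n(q)$ by $o(1)$ in $L^1$, since the matrix $(q^{|i-j|})$ has norm at most $2/(1-q)$. It does not increase $\delta_n(q)$, since each covariance splits into four terms of the same sign. So we may assume $|\xi_{ni}|\le2\tau_n$.

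Fix $q$. Cut each gap between consecutive indices with probability $1-q$, independently of everything else. This produces a random partition into intervals $I$. An index set of diameter $d$ lies in one interval with probability $q^d$. Put
$$B_I=\sum_{i\in I}\xi_{ni},\qquad T_n=\prod_I(1+\mathrm itB_I).$$
Apply Lemma 2.4 given the partition, and then Jensen's inequality. For large $n$,
$$E|T_n|^2\le C,\qquad|ET_n-1|\le C\sqrt{\delta_n(q)},\tag{3.3}$$
where $C$ does not depend on $q$.

Now condition on the $\xi_{ni}$. The mean of $\sum_IB_I^2$ is $Q_n(q)$. The events that $i,j$ share an interval and that $k,l$ share an interval are independent unless they involve a common gap. In that case their covariance is between $0$ and $q^{\operatorname{diam}\{i,j,k,l\}}$. By the inequality of arithmetic and geometric means,
$$\operatorname{Var}\Big(\sum_IB_I^2\,\Big|\,\xi\Big)\le\sum_{i,j,k,l}q^{\operatorname{diam}\{i,j,k,l\}}|\xi_{ni}\xi_{nj}\xi_{nk}\xi_{nl}|\le C_q\sum_i\xi_{ni}^4.$$
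In the same way, $E(\sum_I|B_I|^3\mid\xi)\le C_q\sum_i|\xi_{ni}|^3$. Both bounds tend to zero in $L^1$. Since $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$,
$$T_n=\exp\big(\mathrm itU_n+t^2Q_n(q)/2+o_P(1)\big).$$
By (3.1) and the $L^2$ bound in (3.3),
$$\lim_{q\uparrow1}\limsup_nE\big|T_n-\exp(\mathrm itU_n+t^2V_n/2)\big|=0.$$
Together with (3.2) and (3.3), this proves (i).

(ii) By (a) and (c), $Q_n(q)-EQ_n(q)\to0$ in probability. Also $|EQ_n(q)-\operatorname{Var}U_n|\le2\delta_n(q)$. So (i) applies with $V_n=\operatorname{Var}U_n$. The claim follows by passing to subsequences along which $V_n$ converges. □

**Theorem 3.2** *Let $\{X_n\}$ be a stationary NSD sequence with mean zero and finite variance, and let $V$ be as in Lemma 2.5. Then*
$$\big(S_{\lfloor nt\rfloor}/\sqrt n\big)_{0\le t\le1}\xrightarrow{d}\sqrt V\,W\quad\text{in }D[0,1],$$
*where $W$ is a standard Brownian motion independent of $V$. If the sequence is ergodic, then $V=\sigma^2$.*

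*Proof* Let $f$ be a step function on $(0,\infty)$ with bounded support and $L^2$ norm $\|f\|$. The array $\xi_{ni}=n^{-1/2}f(i/n)X_i$ satisfies (a) and (b). By the ergodic theorem,
$$Q_n(q)\to\|f\|^2\Big(v+2\sum_{k\ge1}q^kR_k\Big)\quad\text{in }L^1.$$
Hence (3.1) holds with $V_n=\|f\|^2V$. Writing $U_n(f)$ for the row sum, we get
$$EZ_n(f)\to1,\qquad Z_n(f):=\exp\big(\mathrm iU_n(f)+\|f\|^2V/2\big).\tag{3.4}$$

Let $f$ be supported in $(0,1]$, and put $f_l=f(\cdot-l)$. For $l\ne l'$ we have $Z_n(f_l)\overline{Z_n(f_{l'})}=Z_n(f_l-f_{l'})$. So (3.4) gives
$$\limsup_nE\Big|\frac1K\sum_{l=0}^{K-1}Z_n(f_l)-1\Big|^2\le\frac CK.$$
Since $V$ is invariant, $Ee^{\mathrm iU_n(f)}=E[e^{-\|f\|^2V/2}Z_n(f_l)]$ for every $l$. Averaging over $l$ and letting $K\to\infty$, we obtain $Ee^{\mathrm iU_n(f)}\to Ee^{-\|f\|^2V/2}$. This is the convergence of the finite-dimensional distributions.

Apply Lemma 2.2 with $p=4$ to $X_i^{[\tau]}$ and with $p=2$ to $X_i-X_i^{[\tau]}$. It follows that $\max_{k\le n}S_k^2/n$ is uniformly integrable. For a stationary sequence this implies tightness (Billingsley 1968, Theorem 8.4). □

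**Remark 3.1** Stationary NA sequences with finite variance are ergodic (Newman 1984). So Theorem 3.2 contains the CLT and the invariance principle for NA sequences.

## 4 Asymptotic normality of an estimator in a nonparametric regression model with NSD errors

We now turn to the fixed design model and the estimator studied by Shen et al. (2015):
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.$$
Here $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ has the law of $(\varepsilon_1,\dots,\varepsilon_n)$. Asymptotic normality was proved by Georgiev (1988) for independent errors, by Roussas et al. (1992) for strongly mixing errors, and by Liang and Jing (2005) for NA errors.

Fix $x$. Put $w_n^2=\sum_iW_{ni}^2(x)>0$ and $a_{ni}=W_{ni}(x)/w_n$, with $a_{ni}=0$ for $i\notin[1,n]$. The word "mixing" below has its meaning from ergodic theory and involves no rate.

**Theorem 4.1** *Let $\{\varepsilon_n\}$ be stationary and NSD with mean zero, finite variance and $\sigma>0$. Suppose that one of the following holds:*

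*(i) $\{\varepsilon_n\}$ is ergodic and $\sum_{i\in\mathbb Z}(a_{n,i+1}-a_{ni})^2\to0$;*

*(ii) $\{\varepsilon_n\}$ is mixing and $\max_i|a_{ni}|\to0$.*

*Then*
$$\frac{g_n(x)-Eg_n(x)}{\sqrt{\operatorname{Var}g_n(x)}}\xrightarrow{d}N(0,1).$$
*In case (i), $\operatorname{Var}g_n(x)\sim\sigma^2w_n^2$.*

*Proof* Take $\xi_{ni}=a_{ni}\varepsilon_i$. In case (i), $\max_ia_{ni}^2\le\sum_i|a_{n,i+1}^2-a_{ni}^2|\to0$, so (a) holds in both cases. Since $\sum_i|a_{ni}a_{n,i+k}|\le1$ and the $\rho_k$ are nonpositive and summable, (b) holds and
$$\operatorname{Var}U_n=v+2\sum_{k\ge1}\rho_k\sum_ia_{ni}a_{n,i+k}\ge\sigma^2.$$
In case (i) each inner sum tends to one, so $\operatorname{Var}U_n\to\sigma^2$.

It remains to check (c). Put $c_i=a_{ni}a_{n,i+k}$. For a centered integrable function $Z_0$ of the sequence, let $Z_i$ be its shifts. The set of $Z_0$ with $\sum_ic_iZ_i\to0$ in $L^1$ is closed in $L^1$.

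In case (i), $\sum_i|c_{i+1}-c_i|\to0$. So this set contains the coboundaries, which are dense by ergodicity. In case (ii) it contains all bounded centered $Z_0$, because, as in Blum and Hanson (1960),
$$E\Big(\sum_ic_iZ_i\Big)^2\le(2L+1)\max_i|c_i|\,EZ_0^2+\sup_{l>L}|EZ_0Z_l|$$
for every $L$. In both cases it therefore contains $\varepsilon_0\varepsilon_k-E\varepsilon_0\varepsilon_k$. Theorem 3.1(ii) completes the proof. □

**Corollary 4.1** *Let the errors be stationary, ergodic and NSD with mean zero, finite variance and $\sigma>0$. Let $x_{ni}=i/n$, let $g$ be Lipschitz on $[0,1]$, and let $\tilde g_n(x)$ average the responses at the $k_n$ design points nearest to $x\in[0,1]$. If $k_n\to\infty$ and $k_n=o(n^{2/3})$, then*
$$\sqrt{k_n}\,(\tilde g_n(x)-g(x))\xrightarrow{d}N(0,\sigma^2).$$

*Proof* The sum in Theorem 4.1(i) equals $2/k_n$, and the bias is $O(k_n/n)$. □

## 5 The law of the iterated logarithm for NSD random variables

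For an ergodic sequence, $\Lambda$ is almost surely constant. Shao and Su (1999) showed that $\Lambda=\sigma$ under NA. In this section we find, up to an absolute factor, how small $\Lambda$ can be under NSD.

**Theorem 5.1** *Let $\{X_n\}$ be stationary, ergodic and NSD with mean zero and variance $v<\infty$. Then $\Lambda\le\sigma$. If $\sigma>0$, then also*
$$\Lambda\ge\frac{\sigma}{16000\sqrt{\log(ev/\sigma^2)}}.$$

*Proof of the upper bound* Fix $m\ge1$, $0<\varepsilon\le1/3$ and $s>(ES_m^2/m)^{1/2}$. Let $n$ run through the sequence $\lfloor(1+\varepsilon)^j\rfloor$, and put
$$\ell=\log\log n,\quad\lambda=s^{-1}\sqrt{2\ell/n},\quad\tau=\varepsilon/(2m\lambda),\quad Y_i=X_i^{[\tau]}.$$
The mean of $(n\ell)^{-1/2}\sum_{i\le n}|X_i-Y_i|$ is at most $C\tau E|X_1|\mathbf 1_{|X_1|>\tau}$. This is summable in $j$, because $\tau$ grows geometrically and $v<\infty$. Thus, almost surely,
$$\sum_{i\le n}|X_i-Y_i|=o(\sqrt{n\ell}),\qquad\sum_{i\le n}(X_i-Y_i)^2=o(n),\tag{5.1}$$
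where the second relation comes from the ergodic theorem.

For $0\le r<m$, let $B_{r1},B_{r2},\dots$ be the sums of the $Y_i$ over successive complete blocks of length $m$ in $(r,n]$. Then $|\lambda B_{rb}|\le\varepsilon$. Put $M_r=\max_k\prod_{b\le k}(1+\lambda B_{rb})$.

For independent summands these products form a martingale with mean one. Its last term $\Pi$ satisfies $E\,\Pi\log\Pi\le\log E\,\Pi^2\le\lambda^2nv$. Lemma 2.3 and Doob's $L\log L$ inequality therefore give $EM_r\le C\ell$. By the Borel–Cantelli lemma, eventually $\log M_r\le(1+\varepsilon)\ell$ for all $r$.

By (5.1) and the ergodic theorem, $n^{-1}\sum_{r,b}B_{rb}^2\to ES_m^2$. So eventually some $r$ satisfies $\sum_bB_{rb}^2\le ns^2$. For this $r$, use $\log(1+y)\ge y-(1+\varepsilon)y^2/2$ for $|y|\le\varepsilon$. Incomplete blocks contribute $O(\tau)$, and we obtain
$$\max_{k\le n}S_k\le(1+\varepsilon)\Big(\frac\ell\lambda+\frac{\lambda ns^2}2\Big)+o(\sqrt{n\ell})=(1+\varepsilon+o(1))\,s\sqrt{2n\ell}.$$
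The same holds for $-S_k$. Let $\varepsilon\downarrow0$, then $s\downarrow(ES_m^2/m)^{1/2}$, and then $m\to\infty$. □

*Proof of the lower bound* Both $\Lambda$ and $\sigma$ satisfy the triangle inequality. By the upper bound, replacing $X_i$ by $X_i^{[\tau]}$ changes each of them by at most $\|X_1-X_1^{[\tau]}\|_2$. So we may assume that $X_1$ is bounded and, after scaling, that $v=1$. Put $\Gamma=\log(e/\sigma^2)\ge1$, and let the integer $K$ tend to infinity.

*Step 1: choice of scales.* Put
$$d_j=\sum_{1\le k\le2^{j+2K+1}}\min(k2^{-j},1)\,|\rho_k|.$$
For fixed $k$, the coefficients of $|\rho_k|$ sum over $j$ to at most $2K+3$. So $\sum_jd_j\le2K$, and some $j\in(K^2,2K^2]$ has $d_j\le2/K$.

Put $m=2^j$, and let $b$ range over the $K$ integers in $(j+K,j+2K]$. Split $D_b=(2^b,2^{b+1}]$ into consecutive blocks $I$ of length $m$. Define
$$B_I=2^{-b/2}\sum_{i\in I}X_i,\qquad\xi_b=\sum_{I\subset D_b}B_I,\qquad Q_b=\sum_{I\subset D_b}B_I^2,$$
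$$T_b(z)=\prod_{I\subset D_b}(1+zB_I),\qquad A(z)=\frac1K\sum_bT_b(z)-1.$$

*Step 2: three estimates.* Let $r=\sqrt{\log K}/200$. We claim that, with probability tending to one,
$$\max_{|z|\le r}|A(z)|\le K^{-1/8},\qquad\max_I|B_I|\le\frac1K,\qquad\max_b|Q_b-\sigma^2|\le\frac{\sigma^2}2.\tag{5.2}$$

For $|z|=2r$, apply Lemma 2.4 to $T_b(z)$ and to $T_b(z)T_{b'}(\bar z)$ with $b\ne b'$. Here $s^2\le2|z|^2$. In each block, the proportion of indices $i$ for which $i+k$ lies outside the block is $\min(k/m,1)$, and likewise for $i-k$. Since $2|z_iz_{i+k}|\le|z_i|^2+|z_{i+k}|^2$, we get $\delta\le2|z|^2d_j$. Expanding the square gives, for large $K$,
$$E|A(z)|^2\le CK^{0.12}\big(K^{-1}+K^{-1/2}\sqrt{\log K}\big)\le K^{-1/3}.$$
By Cauchy's formula, $E\max_{|z|\le r}|A(z)|\le2K^{-1/6}$. This proves the first estimate.

The second follows from Lemma 2.2, which gives $\sum_IEB_I^4\le C\sum_b2^{j-b}\le C2^{-K}$.

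For the third, fix a power of two $L$, and divide the positive integers into consecutive groups of $L$ blocks of length $m$. Put
$$H_l=\Big|\frac1{Lm}\sum_{I\text{ in group }l}\Big(\sum_{i\in I}X_i\Big)^2-\sigma^2\Big|.$$
Theorem 3.2 and the uniform integrability of $S_m^2/m$ give $\limsup_KEH_1\le\sigma^2\sqrt{2/L}$. For large $K$ and every $b$, we have $|Q_b-\sigma^2|\le2\sup_NN^{-1}\sum_{l\le N}H_l$. By the maximal ergodic inequality, the third estimate fails with probability at most $4\sqrt{2/L}+o(1)$. Since $L$ is arbitrary, (5.2) follows.

*Step 3: some $\xi_b$ is large.* Put $\lambda=r/(\sigma\sqrt\Gamma)$. Suppose that $K$ is large, that (5.2) holds, and that $|\xi_b|\le\lambda\sigma^2/16$ for all $b$.

Since $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$,
$$0<T_b(\lambda)\le e^{\lambda\xi_b-\lambda^2Q_b/4}\le e^{-\lambda^2\sigma^2/16}\le\tfrac12.$$
Thus $|A(\lambda)|\ge1/2$, and in particular $\lambda>r$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives $|A(z)|\le e^{5\lambda^2\sigma^2}$ on $|z|=2\lambda$.

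Apply Hadamard's three circles theorem with radii $r<\lambda<2\lambda$. The weight of the inner circle is $\log2/\log(2\lambda/r)\ge(\log2)/\Gamma$. Hence
$$-\log2\le-\frac{\log2}{8\Gamma}\log K+5\lambda^2\sigma^2=\Big(\frac1{8000}-\frac{\log2}8\Big)\frac{\log K}\Gamma,$$
which is false for large $K$. So, with probability tending to one,
$$\max_b|\xi_b|>\frac{\lambda\sigma^2}{16}=\frac{\sigma\sqrt{\log K}}{3200\sqrt\Gamma}.$$

On the other hand, $\xi_b=2^{-b/2}(S_{2^{b+1}}-S_{2^b})$ and $\log\log2^b\sim2\log K$. Therefore, almost surely,
$$\limsup_K\frac{\max_b|\xi_b|}{\sqrt{\log K}}\le2(1+\sqrt2)\Lambda\le5\Lambda.$$
The lower bound follows. □

**Theorem 5.2** *There is an absolute constant $C$ with the following property. For every $\sigma\in(0,1]$ there is a stationary ergodic NSD sequence of standard normal variables, with $\rho_k=0$ for $k\ge2$ and long-run variance $\sigma^2$, such that*
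$$\Lambda\le\frac{C\sigma}{\sqrt{\log(e/\sigma^2)}}.$$

*Proof* If $\sigma>e^{-11}$, take the Gaussian moving average of order one with variance one and $\rho_1=(\sigma^2-1)/2$. It is NA, and $\Lambda\le\sigma$. So assume $\sigma\le e^{-11}$, and put $\Gamma=\log(e/\sigma^2)$.

The idea is to write Gaussian white noise, outside a sparse set, as a Haar series with bounded coefficients plus weaker white noise. We then make the weaker noise cancel in pairs.

*Step 1: the random environment.* Choose an integer $N$ with $p:=1/(N+1)\le\sigma^4$. Put
$$\beta=\frac{\sigma^2-p}{1-p}\in(0,\sigma^2],\qquad\eta_k=\frac1{(k+N)^2},\qquad m_k=\Big\lceil\frac{4\log(k+N)}\Gamma\Big\rceil.$$
Then $(e^{10}\beta)^{m_k}\le e^{-m_k\Gamma/2}\le\eta_k$. By Lemma 2.6,
$$\gamma_1=(1-\eta_k)\,\mu_k*\gamma_{1-\beta}+\eta_k\nu_k,\tag{5.3}$$
where $\nu_k$ is a probability density and $\mu_k$ is supported in $[-x_k,x_k]$, with
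$$x_k=2\sigma\sqrt{m_k}\sim4\sigma\sqrt{(\log k)/\Gamma}.$$

Let $u$ be a uniformly distributed 2-adic integer. An *interval of level* $k\ge0$ is a set of $2^k$ consecutive integers that starts at a point congruent to $u$ modulo $2^k$. For $k\ge1$ it is the union of two children of level $k-1$.

Attach the following variables to the intervals, all independently. Each interval $I$ receives standard normal variables $g_I$ and $g_I'$. An interval of level $k\ge1$ also receives $\xi_I\sim\mu_k$ and $\xi_I'\sim\nu_k$, and is *marked* with probability $\eta_k$. Each site $i$ receives one more standard normal variable $D_i$. For levels $k\ge1$, put
$$\zeta_I=\begin{cases}\xi_I+\sqrt{1-\beta}\,g_I'&\text{if }I\text{ is unmarked},\\ \xi_I'&\text{if }I\text{ is marked}.\end{cases}$$
By (5.3), $\zeta_I$ is standard normal.

The data of levels at most $k$ form an i.i.d. sequence of blocks with a uniform origin, which is ergodic under the shift. So the whole environment is ergodic. Call a site or an interval *free* if no marked interval contains it. The set $\mathcal G$ of free sites has density $\prod_k(1-\eta_k)=1-p$. Each site lies in only finitely many marked intervals.

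*Step 2: a decomposition of white noise.* Let $I^\circ$ be the set of sites of $I$ that lie in no marked interval strictly contained in $I$. For $I$ of positive level, $I^\circ$ is the union of the sets $J^\circ$ over the unmarked children $J$. Put $e_I=\mathbf 1_{I^\circ}/\sqrt{|I^\circ|}$, with $e_I=0$ if $I^\circ$ is empty.

If $I^\circ$ meets both children $J,J'$, let $\psi_I$ be the unit vector in the span of $e_J,e_{J'}$ that is orthogonal to $e_I$ and nonnegative on the left child. Otherwise let $\psi_I=0$.

The sets $I^\circ$ with $I$ marked partition $\mathbb Z\setminus\mathcal G$. For free $I$ we have $I^\circ=I\cap\mathcal G$. Since $\mathcal G$ is infinite, the nonzero $\psi_I$ with $I$ free form an orthonormal basis of $\ell^2(\mathcal G)$. Define
$$Z=\sum_I\zeta_I\psi_I+\sum_{I\text{ marked}}g_Ie_I,\qquad G=\sum_{I\text{ free}}g_I'\psi_I,\qquad Y=Z-\sqrt{1-\beta}\,G.$$
Sums involving $\psi_I$ run over positive levels. Off $\mathcal G$ the sums are finite. On $\mathcal G$, given the marks, they have independent centered terms with summable variances. Given $u$, the marks and $Y$, the coordinates of $G$ are i.i.d. standard normal on $\mathcal G$ and vanish elsewhere.

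We claim that the coordinates of $Z$ are i.i.d. standard normal. Fix $u$, and put
$$Z^I=\sum_{J\subseteq I}\zeta_J\psi_J+\sum_{J\subsetneq I,\ J\text{ marked}}g_Je_J+g_Ie_I.$$
We show by induction that $Z^I$ is a standard normal vector in $\mathbb R^I$. This is clear at level zero.

If $I$ has children $J,J'$, then $Z^I$ is obtained from $Z^J+Z^{J'}$ by removing the terms $g_Je_J$ of the unmarked children and adding $\zeta_I\psi_I+g_Ie_I$. Condition on all variables attached to intervals strictly inside $I$, except the $g_J$ of the unmarked children. The removed part and the added part are then standard normal vectors in the same subspace. So $Z^I$ has the law of $Z^J+Z^{J'}$, which completes the induction. As $I\uparrow\mathbb Z$, we have $Z^I\to Z$ coordinatewise in probability, and the claim follows.

*Step 3: the NSD sequence.* Put
$$X_{2i}=\frac{Y_i+D_i+\sqrt{1-\beta}\,G_i}{\sqrt2},\qquad X_{2i+1}=\frac{Y_i-D_i-\sqrt{1-\beta}\,G_i}{\sqrt2}.$$
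Changing $-G_i$ to $+G_i$ in the second formula gives the i.i.d. standard normal sequence $(Z_i\pm D_i)/\sqrt2$.

Given $Y$, $D$ and $(|G_i|)_i$, the signs of the nonzero $G_i$ are independent and symmetric. A superadditive function of two variables satisfies
$$\phi(a,-a)+\phi(-a,a)\le\phi(a,a)+\phi(-a,-a).$$
Making the change in one pair at a time therefore proves (1.1). It also preserves the marginals. The only nonzero covariances between distinct terms are
$$EX_{2i}X_{2i+1}=-(1-\beta)(1-p)=\sigma^2-1.$$

Shift the index by $0$ or $1$ with equal probabilities. The resulting sequence is stationary and ergodic, being a factor of a tower of height two over the environment. It is NSD, since (1.1) is preserved by mixing laws with the same marginals. Its long-run variance is $\sigma^2$.

*Step 4: growth of the sums.* Since $X_{2i}+X_{2i+1}=\sqrt2\,Y_i$, we estimate $\sum_{i=1}^nY_i$. We first take $n\in\mathcal G$.

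For such $n$, every marked interval that meets $[1,n]$ lies inside it, apart from the finitely many that contain $0$. For marked $I$, the sum of $Y$ over $I^\circ$ is $g_I\sqrt{|I^\circ|}$. Given the marks, the contribution of the nonfree sites is therefore $O(1)$ plus a Brownian motion evaluated at a time at most $(p+o(1))n$. Its modulus is at most $(\sqrt p+o(1))\sqrt{2n\log\log n}$, and $\sqrt p\le\sigma^2\le\sigma/\sqrt\Gamma$.

The free sites contribute $\sum_{I\text{ free}}\xi_I\langle\psi_I,\mathbf 1_{[1,n]}\rangle$. Each $\psi_I$ has sum zero, so at most two intervals of each level $k$ contribute. The inner product is at most $2^{k/2}$ in modulus.

If $2^k>n$, a contributing interval lies in $[-2^k,2^{k+1}]$. For large $n$, the ergodic theorem shows that each of its children contains at least $2^{k-2}$ free sites. Hence $\|\psi_I\|_\infty\le2^{1-k/2}$. For large $n$, the contribution of the free sites is thus at most
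$$4\sum_{k\ge1}x_k\min(2^{k/2},n2^{-k/2})\le C\sigma\sqrt{n\log\log n/\Gamma},$$
with $C$ absolute.

It remains to remove the restriction $n\in\mathcal G$. Lemma 2.3 with exponential $h$, together with Doob's inequality, gives
$$P\Big(\max_{k\le n}|S_k|>y\Big)\le8e^{-y^2/(2n)}.$$
Let $n_j=\lfloor(1+\varepsilon)^j\rfloor$. By stationarity and the Borel–Cantelli lemma, the oscillation of $S$ on $[n_j,n_{j+1}]$ is eventually at most $4\sqrt{\varepsilon n_j\log\log n_j}$. Since $\mathcal G$ has positive density, each of these intervals eventually contains an index already treated. Let $\varepsilon\downarrow0$. □

**Remark 5.1** The Gaussian moving averages above have $\Lambda=\sigma$, so the upper bound in Theorem 5.1 is exact. For small $\sigma$, the sequence of Theorem 5.2 has $\Lambda<\sigma$. It satisfies Donsker's invariance principle, but it admits no almost sure approximation $S_n=\sigma W(n)+o(\sqrt{n\log\log n})$.

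## 6 Two counterexamples to the central limit theorem

In this section we examine the hypotheses of Theorem 3.2, beginning with ergodicity.

**Example 6.1** With probability $1/2$, let $\{X_n\}$ be i.i.d. standard normal. Otherwise let it be stationary Gaussian with variance one, $\rho_1=-1/4$ and $\rho_k=0$ for $k\ge2$.

Both laws are NA with the same marginals, so the mixture is NSD. Here $V$ takes the values $1$ and $1/2$, and the limit of $S_n/\sqrt n$ is not normal. The sums $X_1+X_2$ and $X_4+X_5$ are uncorrelated but dependent. By Lehmann (1966), they are not negatively quadrant dependent, and hence not NSD.

We next show that orthant inequalities are not enough. The hierarchical form of the construction follows Bradley and Pruss (2009). The additional task is to preserve those inequalities at every level.

**Theorem 6.1** *There is a stationary ergodic NOD sequence of standard normal variables, any three of which are independent, such that $S_n/\sqrt n$ does not converge in distribution to a normal law.*

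*Proof* Let $\mathcal B$ be the class of smooth functions that are bounded together with each of their derivatives. On $\mathbb R^n$ put $s=n^{-1/2}\sum x_i$. Call a law *admissible* if:

- it is NOD, and any three or fewer coordinates are independent standard normal variables;
- there is an operator $D=\sum u_i\partial_i$, with $0\le u_i\in\mathcal B$, such that $E[sF]=E[DF]$ for all $F\in\mathcal B$.

By approximation, $E[Ds]=Es^2=1$. The standard normal law on $\mathbb R$ is admissible, with $D=d/dx$.

*Step 1: from one admissible law to the next.* The product of $N$ copies of an admissible law is admissible, with $D=N^{-1/2}\sum_lD^{(l)}$. For this product, $\tau=Ds\ge0$ is an average of $N$ bounded i.i.d. variables with mean one. Moreover, $D\tau$ and $D^2\tau$ tend to zero uniformly as $N\to\infty$.

Fix a smooth compactly supported $\alpha:\mathbb R\to[0,1]$ equal to one on $[-2,2]$. Put $\chi=\alpha(s)\alpha(\tau)$ and $h=s\chi-D\chi$. Then
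$$E[hF]=E[\chi DF],\qquad Eh=0.\tag{6.1}$$
For large $N$ we have $|h|,|Dh|\le H$ for an absolute constant $H\ge1$, and $E[sh]=E[\chi\tau]\ge1/2$.

Take four independent copies of the product, indexed by $l$ modulo 4, and reweight their joint law by the density
$$f=1-\varepsilon h_1h_2h_3h_4,\qquad\varepsilon=1/(4H^4).$$
Any three of the copies keep their joint law.

Let $F_l\in\mathcal B$ depend on the $l$th copy, and suppose that the four functions are all nondecreasing or all nonincreasing. By (6.1),
$$E\Big[f\prod_lF_l\Big]=\prod_lEF_l-\varepsilon\prod_lE[\chi_lD_lF_l]\le\prod_lEF_l.$$
Approximating indicators of orthants shows that the new law is NOD.

Next, $E[s_lfF]=E[fD_lF]+E[FD_lf]$. Applying (6.1) to the last term in copy $l+1$ gives
$$E[s_lfF]=E[fD_lF]-\varepsilon E\big[(D_lh_l)\chi_{l+1}h_{l+2}h_{l+3}\,D_{l+1}F\big].$$
So the new law is admissible, with the operator
$$\sum_l\frac{f-\varepsilon(D_lh_l)\chi_{l+1}h_{l+2}h_{l+3}}{2f}\,D_{l+1},$$
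whose numerators are at least $1/2$. Finally,
$$E[fs_1s_2s_3s_4]=-\varepsilon(E[sh])^4\le-\varepsilon/16.\tag{6.2}$$

*Step 2: the stationary sequence.* Iterating with $N_k\to\infty$ gives admissible laws $P_k$ on $\mathbb R^{n_k}$, where $n_{k+1}=4N_kn_k$. Let $X^{(k)}$ consist of independent blocks of law $P_k$, with a uniform origin.

For $k'\ge k$, a vector of law $P_{k'}$ splits into consecutive blocks of law $P_k$. So the laws of $L$ consecutive terms of $X^{(k)}$ and of $X^{(k')}$ differ by at most $L/n_k$ in total variation. Hence $X^{(k)}$ converges in law to a stationary NOD sequence $X$, any three terms of which are independent standard normal variables.

To prove ergodicity, let $F$ be a bounded function of finitely many coordinates. With probability tending to one, a window of length $\lfloor\sqrt{N_k}\rfloor n_k$ lies inside one product of $N_k$ blocks. Its laws under $X$ and $X^{(k)}$ thus differ by $o(1)$. Under $X^{(k)}$, given the origin, the average of the shifts of $F$ over the window has mean $EF(X)+o(1)$ and variance $O(N_k^{-1/2})$. Therefore $E(F\mid\mathcal I)=EF$.

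*Step 3: fourth moments.* For NOD standard normal variables, any three of which are independent, we have $EX_aX_bX_cX_d\le0$ for distinct indices. Indeed, NOD gives $E\prod(M+X_i^{[M]})\le M^4$ for the product over these four indices. Expand the product and let $M\to\infty$.

Let $n=2n_{k+1}$ and $k'>k$. Given the origin, $n$ consecutive terms of $X^{(k')}$ contain a complete block of law $P_{k+1}$. By (6.2),
$$ES_n^4=3n^2+\sum_{a,b,c,d\text{ distinct}}EX_aX_bX_cX_d\le3n^2-24\Big(\frac n8\Big)^2\frac\varepsilon{16}.$$
By Fatou's lemma, the same bound holds for $X$. Along this subsequence, every limit law of $S_n/\sqrt n$ has mean zero, variance one and fourth moment less than three. No such law is normal. □
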